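\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\J}{\mathcal J}
\newcommand{\dtv}{d_{\rm TV}}

\begin{document}

\title{Stein identities and convergence in Fisher information to infinitely divisible laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a converse information inequality for sums of independent real random variables. It implies that weakly convergent sums converge in Fisher information, whatever their limit, provided that the information stays bounded in probability when a fixed, arbitrarily small, proportion of the summands is deleted at random. Every weakly convergent triangular array with i.i.d.\ rows therefore has a critical time in $[0,\infty]$: earlier partial sums have unbounded Fisher information, and later ones converge in Fisher information. We give a necessary and sufficient condition for this time to be zero. As an application we show that, in the domain of attraction of any stable law, the generalized Fisher information distance tends to zero if and only if it is eventually finite. This includes the extremal laws left out by Bobkov, Chistyakov and G\"otze.
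\end{abstract}

\section{Introduction}

A density $q$ with score $\rho_q=q'/q$ satisfies, for suitable $f$, the Stein identity
\begin{equation}\label{eq:stein}
\E_q[f'(X)+f(X)\rho_q(X)]=0 .
\end{equation}
By comparing the identities attached to two densities, Ley and Swan \cite{LS} bounded probability metrics in terms of the \emph{generalized Fisher information distance}
\begin{equation}\label{eq:J}
\J(p,q)=\E_q\big[(\rho_p(X)-\rho_q(X))^2\big].
\end{equation}
The point of their construction is that the target $p$ need not be Gaussian. This raises the question of which limit theorems hold in so strong a sense. The natural place to ask it is the general central limit problem, where $p$ is an arbitrary infinitely divisible law.

For Gaussian limits the information theoretic approach goes back to \cite{Li59,Ba86}. Johnson and Barron \cite{JB04} proved that, for standardized i.i.d.\ sums, $\J$ tends to zero as soon as it is finite; see \cite{BCGa,Du22} for rates. Johnson \cite[Chapter 5]{Jo04} asked about stable limits, and Bobkov, Chistyakov and G\"otze \cite{BCGb} obtained the same conclusion for \emph{non-extremal} stable laws. This restriction excludes all non-Gaussian stable limits of sums of positive variables. (A different, fractional, information is studied in \cite{To15}.) We know of no such theorem for general infinitely divisible limits. The obstacle is that the Fisher information $I$ is only lower semicontinuous: oscillations or spikes which are invisible in total variation can carry a finite excess of information.

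Our main result, Theorem \ref{th:main}, shows that for sums of independent variables such an excess is fragile. If it is present, then deleting any fixed proportion of the summands at random makes the information unbounded in probability. No moments are assumed, and the individual summands need not have finite information. The proof applies \eqref{eq:J} to an unusual target, namely a smoothed version of $q$ itself.

The paper is organized as follows. Section \ref{sec:setup} fixes the notation, and Section \ref{sec:main} contains the main inequality. In Section \ref{sec:limit} we deduce the limit theorems. In particular, for a weakly convergent array with i.i.d.\ rows, bounded information implies convergence in information at all times but at most one. Section \ref{sec:time} bounds this critical time through characteristic functions; the upper bound requires that the information be at most exponentially large. In Section \ref{sec:stable} we determine exactly when $\J$ tends to zero in the domain of attraction of each stable law.

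\section{Scores and information distances}\label{sec:setup}

The letters $c,C$ denote positive constants which may change from line to line, $\phi$ is the standard Gaussian density, and $\dtv(p,q)=\frac12\|p-q\|_1$.

If $U$ has a locally absolutely continuous density $q$, we set $\rho_U=\rho_q=q'/q$ on $\{q>0\}$, $\rho_q=0$ elsewhere, and $I(U)=I(q)=\E_q[\rho_q^2]$. Otherwise $I(U)=\infty$. Recall that $I(q)<\infty$ if and only if $\sqrt q$ belongs to the Sobolev space $H^1(\R)$. In that case $I(q)=4\|(\sqrt q)'\|_2^2$, and $q$ is continuous and vanishes at infinity.

\begin{definition}
Let $I(p)<\infty$ and $\Omega_p=\{p>0\}$. (i) We define $\J(p,q)$ by \eqref{eq:J} if $q$ vanishes a.e.\ outside $\Omega_p$ and is locally absolutely continuous on $\Omega_p$. For all other laws we set $\J=\infty$. (ii) We say that $q_n\to p$ \emph{in Fisher information} if $\sqrt{q_n}\to\sqrt p$ in $H^1(\R)$.
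\end{definition}

Convergence in Fisher information implies $I(q_n)\to I(p)$, as well as $q_n\to p$ uniformly and in $L^1$.

We use the following standard facts \cite{Jo04,BCGa}. The functional $I$ is convex. If $U$ and $V$ are independent and $I(U)<\infty$, then
\begin{equation}\label{eq:proj}
\rho_{U+V}(U+V)=\E[\rho_U(U)\mid U+V],\qquad I(U+V)\le I(U).
\end{equation}
If $I(q)<\infty$, the characteristic function $\hat q$ satisfies
\begin{equation}\label{eq:cf}
|\xi|\,|\hat q(\xi)|\le\|q'\|_1\le\sqrt{I(q)} .
\end{equation}
Moreover \eqref{eq:stein} then holds for every bounded, locally absolutely continuous $f$ with $\E_q|f'|<\infty$, because $(fq)'$ is integrable and $fq$ vanishes at infinity.

For $h>0$ let $L_h(x)=e^{-|x|/h}/(2h)$ and $q_h=q*L_h$. Then $q_h>0$ and $|\rho_{q_h}|\le1/h$. If $q$ is continuous, then $q_h$ is of class $C^2$ and
\begin{equation}\label{eq:res}
h^2q_h''=q_h-q .
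\end{equation}
Since $I(q_h)=\sup_{|f|\le 1/h}\int(2fq_h'-f^2q_h)$ and $\|L_h'\|_1=1/h$, any two densities satisfy
\begin{equation}\label{eq:lip}
I(q_h)\le I(p_h)+6h^{-2}\dtv(p,q)\le I(p)+6h^{-2}\dtv(p,q).
\end{equation}

\begin{lemma}\label{lem:conv}
Let $U_n$ have density $q_n$. Suppose that $U_n\to U$ in law and that $\limsup I(q_n)<\infty$.
\begin{enumerate}[(i)]
\item $U$ has a density $p$ with $I(p)<\infty$, and $\dtv(p,q_n)\to0$.
\item If $\limsup I(q_n)\le I(p)$, then $q_n\to p$ in Fisher information.
\item In that case, $\J(p,q_n)\to0$ if and only if
\begin{equation}\label{eq:tail}
\Prob(U_n\in\Omega_p)=1\ \text{ for large }n\quad\text{and}\quad\E[\rho_p(U_n)^2]\to I(p).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $h$ the densities $(q_n)_h$ converge pointwise to a density, hence in $L^1$. As $\|q_n-(q_n)_h\|_1\le h\|q_n'\|_1\le Ch$ for large $n$, the sequence $q_n$ is Cauchy in $L^1$. Call its limit $p$. Then $u_n=\sqrt{q_n}$ tends to $u=\sqrt p$ in $L^2$ and, being bounded in $H^1$, weakly in $H^1$. This gives (i). Under (ii) the norms converge, so the convergence is strong.

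For (iii), the support condition is necessary by definition, and under it $\J(p,q_n)=\|2u_n'-\rho_pu_n\|_2^2$. Since $2u_n'\to\rho_pu$ in $L^2$, this tends to zero if and only if $\rho_pu_n\to\rho_pu$ in $L^2$. As $u_n\to u$ pointwise, that is equivalent to convergence of the norms.
\end{proof}

\section{A Stein-type identity and a converse information inequality}\label{sec:main}

We begin by comparing $q$ with the target $q_h$. The Laplace kernel is chosen because \eqref{eq:res} gives the cross term below a sign.

\begin{lemma}\label{lem:id}
Let $I(q)<\infty$. Put $r=\rho_q-\rho_{q_h}$, $\chi^2=\int(q-q_h)^2/q_h$ and
\[
\Delta_h(q)=\J(q_h,q)+h^{-2}\chi^2 .
\]
Then $\Delta_h(q)=\E_q[r\rho_q]<\infty$ and $I(q)-I(q_h)\le2\Delta_h(q)$.
\end{lemma}

\begin{proof}
Write $v=\rho_{q_h}$. By \eqref{eq:res}, $v'=h^{-2}(1-q/q_h)-v^2$. Hence
\[
(qv)'=qrv-h^{-2}(q^2/q_h-q).
\]
Here $qv$ vanishes at infinity and $qrv$ is integrable. It follows that $\chi^2=\int q^2/q_h-1$ is finite and that $\E_q[rv]=h^{-2}\chi^2$. Adding $\E_q[r^2]=\J(q_h,q)$ gives the first claim.

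Next, $(q_hv^3)'=3v^2q_h''-2q_hv^4$, so that $\int v^2q_h''\ge0$. By \eqref{eq:res} this means $\E_q[v^2]\le I(q_h)$. Therefore
\[
I(q)=\E_q[r\rho_q]+\E_q[rv]+\E_q[v^2]\le2\Delta_h(q)+I(q_h).\qedhere
\]
\end{proof}

Now let $X_1,\dots,X_N$ be independent, with sum $S$. For $A\subseteq\{1,\dots,N\}$ put $X_A=(X_j)_{j\in A}$, $S_A=\sum_{j\in A}X_j$ and $I_A=I(S_A)\in(0,\infty]$. We write $\Prob_\lambda$ and $\E_\lambda$ for averages over a random set $A$ which contains each index independently with probability $\lambda$. Thus $I_A$ is computed for each fixed $A$, and is random only through $A$.

\begin{theorem}\label{th:main}
Suppose that $S$ has a density $q$ with $I(q)<\infty$. Let $\frac12\le\lambda<1$ and $\theta=\log\lambda/\log(1-\lambda)\in(0,1]$. Then, for all $h>0$,
\begin{equation}\label{eq:main}
\frac{I(q)-I(q_h)}2\le\Delta_h(q)\le\frac{\big(\E_\lambda[\min(1,h^2I_A)]\big)^\theta}{\E_\lambda[1/I_A]} .
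\end{equation}
\end{theorem}

\begin{proof}
The first inequality is in Lemma \ref{lem:id}. Write $\Delta=\Delta_h(q)$ and $R=r(S)$, so that $\|R\|_2^2=\J(q_h,q)\le\Delta$. We use the score of $S_A$ twice: once to show that $R$ depends on $X_A$, and once to show that it hardly depends on $X_{A^c}$.

Let $I_A<\infty$. By Lemma \ref{lem:id} and \eqref{eq:proj}, $\Delta=\E[R\,\rho_{S_A}(S_A)]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:low}
\Delta^2/I_A\le\big\|\E[R\mid X_A]\big\|_2^2 .
\end{equation}

On the other hand, $r$ is the derivative of $F=\log(q/q_h)$. More precisely, the truncation $F_M=\max(-M,\min(F,M))$ is a Lipschitz function of $q/q_h$, so it is locally absolutely continuous, with $F_M'=r\,\mathbb I_{\{|F|<M\}}$ a.e. Applying \eqref{eq:stein} to $S_A$, conditionally on $X_{A^c}$, we get
\[
\E[F_M'(S)\mid X_{A^c}]=-\E[F_M(S)\rho_{S_A}(S_A)\mid X_{A^c}].
\]
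By independence, the square of the right-hand side is at most $I_A\,\E[F(S)^2\mid X_{A^c}]$. Also $\E[F(S)^2]\le\chi^2\le h^2\Delta$, because $x\log^2x\le(x-1)^2$ for $x>0$. We let $M\to\infty$ and combine the result with $\|R\|_2^2\le\Delta$ to obtain
\begin{equation}\label{eq:up}
\big\|\E[R\mid X_{A^c}]\big\|_2^2\le\Delta\min(1,h^2I_A).
\end{equation}
Both \eqref{eq:low} and \eqref{eq:up} are trivial when $I_A=\infty$.

Let $R=\sum_BR_B$ be the Hoeffding decomposition \cite{ES81}: the $R_B$, $B\subseteq\{1,\dots,N\}$, are orthogonal and $\E[R\mid X_A]=\sum_{B\subseteq A}R_B$. For $0<z\le1$ put
\[
\Phi(z)=\E_z\big\|\E[R\mid X_A]\big\|_2^2=\sum_Bz^{|B|}\|R_B\|_2^2 .
\]
Averaging \eqref{eq:low} and \eqref{eq:up} over $A$ yields
\[
\Delta^2\,\E_\lambda[1/I_A]\le\Phi(\lambda),\qquad\Phi(1-\lambda)\le\Delta\,\E_\lambda[\min(1,h^2I_A)],
\]
and we know that $\Phi(1)\le\Delta$. Since $\lambda=(1-\lambda)^\theta$, H\"older's inequality gives $\Phi(\lambda)\le\Phi(1-\lambda)^\theta\Phi(1)^{1-\theta}$. These four inequalities imply \eqref{eq:main}.
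\end{proof}

\begin{remark}
Projections onto subsets of the summands underlie the monotonicity theorems of \cite{ABBN,MB07}. The comparison of $\Phi$ at two points is the familiar reason why noise sensitivity \cite{BKS} does not depend on the noise level. Extra regularity of the score is known when $S$ has a Gaussian component \cite{CS91}, or splits into two or more \emph{disjoint} parts of finite information \cite{BCGa,Bo19,Bo24}. For $\lambda>\frac12$ no such splitting need exist, and this is the range which produces an exact threshold below.
\end{remark}

\begin{example}
Let the $X_j$ be gamma distributed with shape $a/N$, where $a\lambda>2$. Then $q$ does not depend on $N$, and $I_A\to1/(a\lambda-2)$ in probability as $N\to\infty$. Since $\rho_q(x)=(a-1)/x-1$, for small $h$ we have $\Delta_h(q)\ge\E_q[(|\rho_q|-1/h)_+^2]\ge ch^{a-2}$. Hence no exponent larger than $(1-\lambda)/\lambda$ can replace $\theta$. Our exponent is thus optimal for $\lambda=\frac12$, and optimal up to a logarithmic factor as $\lambda\to1$.
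\end{example}

The following consequence goes in the direction opposite to the inequalities of \cite{LS}.

\begin{corollary}\label{cor:converse}
In the setting of Theorem \ref{th:main}, suppose that $\Prob_\lambda(I_A>K)\le\eta\le\frac12$. Then, for every density $p$,
\[
I(q)\le I(p)+D,\qquad D=10K\,\dtv(p,q)^{\theta/(1+\theta)}+4K\eta^\theta .
\]
If $p$ is positive and its score is Lipschitz and square integrable under $p$ and $q$, then
\[
\J(p,q)\le D+\E_q[l_p]-\E_p[l_p],\qquad l_p=\rho_p^2+2\rho_p' .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $I(q)\le I(q_h)+4K((Kh^2)^\theta+\eta^\theta)$. If $p\ne q$, apply \eqref{eq:lip} with $Kh^2=\dtv(p,q)^{1/(1+\theta)}$. For the second claim, \eqref{eq:stein} extends to $f=\rho_p$ by truncation. It gives $\J(p,q)=I(q)+\E_q[l_p]$ and, likewise, $0=I(p)+\E_p[l_p]$.
\end{proof}

For instance, $\J(\phi,q)\le D$ whenever $\E[S^2]=1$.

\section{Limit theorems}\label{sec:limit}

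\begin{theorem}\label{th:general}
Let each $S_n$ be a finite sum of independent random variables, and let $I_{n,A}$ be the information of the part of $S_n$ indexed by $A$. Suppose that $S_n\to Z$ in law and that, for some $\lambda\in(0,1)$,
\begin{equation}\label{eq:thin}
\lim_{K\to\infty}\limsup_{n\to\infty}\Prob_\lambda(I_{n,A}>K)=0 .
\end{equation}
Then $Z$ has a density $p$ with $I(p)<\infty$, and the densities $q_n$ of $S_n$, which exist for large $n$, converge to $p$ in Fisher information. Moreover $\J(p,q_n)\to0$ if and only if $S_n$ satisfies \eqref{eq:tail}.
\end{theorem}

\begin{proof}
By \eqref{eq:proj}, $I_{n,A}$ decreases as $A$ grows, so we may assume $\lambda\ge\frac12$. Choose $K_0$ such that $\Prob_\lambda(I_{n,A}\le K_0)\ge\frac12$ for large $n$. Then $I(S_n)\le K_0$, and Lemma \ref{lem:conv}(i) applies. By \eqref{eq:main} and \eqref{eq:lip},
\[
I(q_n)\le I(p)+6h^{-2}\dtv(p,q_n)+4K_0\big(Kh^2+\Prob_\lambda(I_{n,A}>K)\big)^\theta .
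\]
Let $n\to\infty$, then $h\to0$, then $K\to\infty$. We get $\limsup I(q_n)\le I(p)$, and Lemma \ref{lem:conv} concludes the proof.
\end{proof}

We turn to the classical setting. For each $n$ let $X_{n1},X_{n2},\dots$ be i.i.d., with law $\mu_n$ and characteristic function $\varphi_n$. Let $k_n\to\infty$ be integers, put
\[
S_n(t)=\sum_{j\le tk_n}X_{nj},
\]
and assume that $S_n(1)$ converges in law. We call this a \emph{convergent array}. Every infinitely divisible law is the limit of such an array. By \cite[XVII.1]{Fe71},
\begin{equation}\label{eq:feller}
k_n(1-\varphi_n)\ \text{ converges locally uniformly,}
\end{equation}
and $S_n(t)\to Z_t$ in law for all $t>0$, where $(Z_t)$ is a L\'evy process. We write $q_{n,t}$ and $p_t$ for the densities of $S_n(t)$ and $Z_t$, when they exist.

\begin{theorem}\label{th:critical}
Every convergent array has a critical time $t_c\in[0,\infty]$ such that
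\begin{enumerate}[(i)]
\item for $t<t_c$, $\limsup_nI(S_n(t))=\infty$;
\item for $t>t_c$, $I(Z_t)<\infty$ and $q_{n,t}\to p_t$ in Fisher information.
\end{enumerate}
If $p_t$ is positive with bounded score, then $\limsup_n\J(p_t,q_{n,t})$ equals $\infty$ in case (i) and $0$ in case (ii).
\end{theorem}

\begin{proof}
Let $t_c=\inf\{s>0:\limsup_nI(S_n(s))<\infty\}$, so that (i) holds. Given $t>t_c$, choose $s<t$ in this set and $\lambda\in(s/t,1)$. With $\Prob_\lambda$-probability tending to one, a subset $A$ of the first $\lfloor tk_n\rfloor$ indices has at least $sk_n$ elements, and then $I_{n,A}\le I(S_n(s))$. So $S_n(t)$ satisfies \eqref{eq:thin}, which proves (ii). If $p_t$ is positive with bounded score, then \eqref{eq:tail} follows from convergence in total variation, while $\sqrt{I(q)}\le\sqrt{\J(p_t,q)}+\|\rho_{p_t}\|_\infty$ for every $q$.
\end{proof}

The critical time has to be excluded, even for a Gaussian limit.

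\begin{example}
Fix $a>0$ and let $\varepsilon_n^3=e^{-2n}/a$. Add $\varepsilon_n$ times a Brownian motion to an independent compound Poisson process with rate $n$ and $\mathcal N(0,1/n)$ jumps. Let the $X_{nj}$ be the increments of this process over successive intervals of length $1/n$, and let $k_n=n$. Then $S_n(1)$ is a Gaussian scale mixture with variance $V=P/n+\varepsilon_n^2$, where $P$ is Poisson with mean $n$. It tends to $\mathcal N(0,1)$ in law.

Write its density as $q=f+g$, where $f(x)=e^{-n}\phi(x/\varepsilon_n)/\varepsilon_n$ comes from $\{P=0\}$. Then $f\to0$ uniformly. As $V\to1$ in probability and $\E[1/V;P\ge1]\to1$, we have $g\to\phi$ and $g'\to\phi'$ uniformly. By convexity $\int g'^2/q\le\E[1/V;P\ge1]$, so $g'/\sqrt q\to\phi'/\sqrt\phi$ in $L^2$. Next, $\int f'^2=a/(4\sqrt\pi)$, and $\int_{|x|>\delta}f'^2/f\to0$ for every $\delta>0$. Hence $f'/\sqrt q$ tends weakly to zero, and its squared norm tends to $a/(4\sqrt\pi\phi(0))=a/\sqrt8$. Therefore
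\[
I(S_n(1))\to1+a/\sqrt8,\qquad\J(\phi,q_{n,1})\to a/\sqrt8 .
\]
By Theorem \ref{th:critical}, $t_c=1$. Any finite excess can thus occur at the critical time.
\end{example}

\section{Bounding the critical time}\label{sec:time}

To a convergent array we associate the exponent
\[
\gamma=\sup\Big\{r\ge0:\ \limsup_{n}\,\sup_{\xi}|\xi|^r|\varphi_n(\xi)|^{k_n}<\infty\Big\}.
\]
The condition $\gamma=\infty$ is a version for arrays of the Hartman--Wintner condition \cite{HW42}, which governs the smoothness of a single L\'evy process \cite{KS13}. We also use the rough a priori bound
\begin{equation}\label{eq:C}
I(X_{n1}+\dots+X_{nm_n})\le e^{Ck_n}\quad\text{for large $n$, for some }m_n=o(k_n).
\end{equation}

\begin{theorem}\label{th:HW}
Every convergent array satisfies $t_c\ge1/\gamma$. Under \eqref{eq:C} it also satisfies $t_c\le5/(2\gamma)$. Moreover, $q_{n,t}\to p_t$ in Fisher information for all $t>0$ if and only if $\gamma=\infty$ and \eqref{eq:C} holds.
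\end{theorem}

We need a weighted form of an inequality of Lions and Villani \cite{LV95}; related Fourier bounds appear in \cite{BCGa}.

\begin{lemma}\label{lem:LV}
There is an absolute constant $C$ such that every law $g$ with finite mean satisfies $I(g)^2\le C\int(1+\xi^4)(|\hat g|^2+|\hat g'|^2)\,d\xi$.
\end{lemma}

\begin{proof}
Assume that the integral is finite and let $w=1+x^2$. By Plancherel's theorem $g$ has a density, and the integral controls $\int w\,(g^2+g'^2+g''^2)$. In particular $g'$ is bounded. Put $G=g+\varepsilon$ and $B=\int wg'^4/G^2<\infty$. Integrating the derivative of $wg'^3/G$ gives
\[
B=\int\frac{w'g'^3+3wg'^2g''}{G}\le\sqrt B\,\big(2\|g'\|_2+3\|\sqrt w\,g''\|_2\big).
\]
Since $\int g'^2/G\le\sqrt{\pi B}$, it remains to let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:HW}]
By \eqref{eq:cf}, $|\xi||\varphi_n(\xi)|^{tk_n}\le\sqrt{I(S_n(t))}$. Hence $\gamma\ge1/t$ for all $t>t_c$, which is the lower bound.

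For the upper bound assume \eqref{eq:C}, and fix $0<r<\gamma$ and $5/(2r)<s<s_1<s_2<t$. Throughout, $n$ is large. We remove the large jumps by means of the Fej\'er function
\[
\zeta(x)=\int_{-1}^1(1-|y|)e^{ixy}\,dy=\frac{2(1-\cos x)}{x^2}\in[0,1].
\]
Put $\pi_n=\int(1-\zeta)\,d\mu_n$ and $\nu_n=\zeta\mu_n/(1-\pi_n)$, and let $\sigma_n^2$ be the variance of $\nu_n$. The two expressions for $\zeta$, together with \eqref{eq:feller}, give
\begin{equation}\label{eq:small}
k_n\pi_n\le C,\qquad k_n\sigma_n^2\le C .
\end{equation}
Let $Y$ be the centered version of a variable with law $\nu_n$, and let $\psi$ be its characteristic function. As $(1-\pi_n)|\psi(\xi)|\le\sup_{|y|\le1}|\varphi_n(\xi+y)|$, we have $|\psi(\xi)|^{k_n}\le C(1+|\xi|)^{-r}$. Furthermore
\[
|\psi'(\xi)|=\big|\E[Y(e^{i\xi Y}-\psi(\xi))]\big|\le\sigma_n\sqrt{1-|\psi(\xi)|^2}.
\]
Let $M=\lceil s_1k_n\rceil$. We apply the inequality $z^j\sqrt{1-z^2}\le j^{-1/2}$, valid for $0\le z\le1$, with $j=M-1-sk_n\ge ck_n$. This gives
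\[
|\psi^M|+|(\psi^M)'|\le C|\psi|^{sk_n}\le C(1+|\xi|)^{-rs}.
\]
Since $rs>5/2$, Lemma \ref{lem:LV} shows that $I(\nu_n^{*M})\le C$.

Now $\mu_n$ is a mixture in which $\nu_n$ has weight $1-\pi_n$. Among $N=\lfloor s_2k_n\rfloor$ independent draws, fewer than $M$ come from $\nu_n$ with probability
\[
\delta_n\le2^N\pi_n^{N-M}\le e^{-ck_n\log k_n}.
\]
Thus $\mu_n^{*N}=(1-\delta_n)\,\nu_n^{*M}*\kappa_n+\delta_n\kappa_n'$ for some probability measures $\kappa_n,\kappa_n'$. We convolve with $\mu_n^{*m_n}$ and use convexity, \eqref{eq:proj} and \eqref{eq:C}:
\[
I(S_n(t))\le I(\mu_n^{*(N+m_n)})\le I(\nu_n^{*M})+\delta_nI(\mu_n^{*m_n})\le C .
\]
Hence $t_c\le t$, and the upper bound follows.

By Theorem \ref{th:critical}, convergence for all $t$ means that $t_c=0$. It only remains to see that this implies \eqref{eq:C}. For each $j$ we then have $I(S_n(1/j))\le k_n$ for large $n$, so we can take $m_n=\lfloor k_n/j_n\rfloor$ with $j_n\to\infty$ slowly enough.
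\end{proof}

When $t_c=0$, convergence in Fisher information is almost as fast as convergence in Hellinger distance. Here we rely on a theorem of Bobkov \cite{Bo19}: if $U$ is a sum of $j+1$ independent variables whose densities have total variation at most $b$, then
\begin{equation}\label{eq:bob}
\E|\rho_U(U)|^j\le C_jb^j .
\end{equation}

\begin{corollary}\label{cor:rate}
Suppose that $t_c=0$, and fix $t>0$ and $\varepsilon\in(0,1)$. Then, for large $n$,
\[
\|\sqrt{q_{n,t}}-\sqrt{p_t}\|_{H^1}\le C\|\sqrt{q_{n,t}}-\sqrt{p_t}\|_2^{1-\varepsilon},
\]
with $C$ independent of $n$. If $p_t$ is positive with bounded score, then also $\J(p_t,q_{n,t})\le C\dtv(p_t,q_{n,t})^{1-\varepsilon}$.
\end{corollary}

\begin{proof}
Fix an integer $m\ge1/\varepsilon$. As $\gamma=\infty$, $q=q_{n,t}$ is of class $C^m$ for large $n$. The sum $S_n(t)$ contains $m$ disjoint blocks $U_1,\dots,U_m$, each made of $2m+1$ independent copies of $S_n(t/(2m^2+m))$. By \eqref{eq:cf} and \eqref{eq:bob}, their scores are bounded in $L^{2m}$. Differentiating one convolution factor at a time gives, for $1\le j\le m$,
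\[
q^{(j)}(x)=q(x)\,\E[\rho_{U_1}(U_1)\cdots\rho_{U_j}(U_j)\mid S_n(t)=x]\quad\text{a.e.}
\]
So $q^{(j)}/q$ is bounded in $L^{2m}(q)$. For $\delta>0$, the $m$-th derivative of $\sqrt{q+\delta}$ is a linear combination of terms $\sqrt{q+\delta}\,\prod_{i=1}^l\big(q^{(j_i)}/(q+\delta)\big)$ with $1\le l\le m$. By H\"older's inequality these are bounded in $L^2(\R)$, uniformly in $\delta$ and $n$. Hence $\sqrt{q_{n,t}}$ is bounded in $H^m$, and its limit $\sqrt{p_t}$ lies in $H^m$.

With $w=\sqrt{q_{n,t}}-\sqrt{p_t}$, the first claim follows from $\|w'\|_2\le\|w\|_2^{1-1/m}\|w^{(m)}\|_2^{1/m}$. The second follows from $\J=\|2w'-\rho_{p_t}w\|_2^2$ and $\|w\|_2^2\le2\dtv$.
\end{proof}

\section{Applications}\label{sec:stable}

Let $X_1,X_2,\dots$ be i.i.d., and suppose that
\[
W_n=\frac{X_1+\dots+X_n}{b_n}-a_n\qquad(b_n>0)
\]
converges in law to a non-degenerate limit. The limit is stable, with index $\alpha\in(0,2]$ and a smooth density $p$. For $\alpha<2$ its L\'evy density is $c_+y^{-1-\alpha}$ for $y>0$ and $c_-|y|^{-1-\alpha}$ for $y<0$. After a change of sign we may assume $c_+>0$, and the law is then \emph{extremal} if $c_-=0$. We have $\Omega_p=(x_0,\infty)$, where $x_0$ is finite only for extremal laws with $\alpha<1$ \cite{Zo86}. Let $q_n$ denote the density of $W_n$, when it exists, and let $x^-=\max(-x,0)$.

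\begin{theorem}\label{th:stable}
We have $q_n\to p$ in Fisher information if and only if
\begin{equation}\label{eq:F}
I(X_1+\dots+X_m)<\infty\quad\text{for some }m .
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item $\J(p,q_n)\to0$;
\item $\J(p,q_n)<\infty$ for all large $n$;
\item \eqref{eq:F} holds, together with the relevant condition below.
\end{enumerate}
\[
\begin{array}{ll}
\alpha=2: & \E[X_1^2]<\infty;\\[2pt]
\alpha<2,\ c_->0: & \text{no further condition};\\[2pt]
1<\alpha<2,\ c_-=0:\quad & \E[(X_1^-)^{2/(\alpha-1)}]<\infty;\\[2pt]
\alpha=1,\ c_-=0: & \E[e^{\delta X_1^-}]<\infty\text{ for some }\delta>0;\\[2pt]
\alpha<1,\ c_-=0: & W_n\ge x_0\text{ a.s. for all large }n .
\end{array}
\]
\end{theorem}

The first two cases of the equivalence are due to \cite{JB04} and \cite{BCGb}. The properties of $\rho_p$ which we need are proved in the Appendix.

\begin{proof}
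Condition \eqref{eq:F} is clearly necessary for the first claim. Assume it, and consider the convergent array $X_{nj}=X_j/b_n-a_n/n$, $k_n=n$. Let $\varphi$ be the characteristic function of $X_1$. Recall from \cite[Chapter 2]{IL71} that $b_n$ is regularly varying with index $1/\alpha$, and that $-\log|\varphi|$ is regularly varying at zero with index $\alpha$. The first fact gives \eqref{eq:C} with $m_n=m$. The second, with Potter's bounds, gives an $\varepsilon>0$ such that, for large $n$,
\[
|\varphi(\xi/b_n)|^n\le\exp(-c|\xi|^{\alpha/2}),\qquad1\le|\xi|\le\varepsilon b_n .
\]
By \eqref{eq:F}, $|\varphi(y)|^m\le C/|y|$ and $\kappa=\sup_{|y|\ge\varepsilon}|\varphi(y)|<1$. For every integer $r$ and all $|\xi|\ge\varepsilon b_n$ we thus have $|\xi|^r|\varphi(\xi/b_n)|^n\le(Cb_n)^r\kappa^{n-rm}\to0$. So $\gamma=\infty$, and Theorem \ref{th:HW} gives convergence in Fisher information.

Plainly 1 implies 2. To see that 2 implies 3, let $q=q_n$ with $\J(p,q)<\infty$. By Lemma \ref{lem:score}, or directly if $\alpha=2$,
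\[
p''/p=\rho_p^2+\rho_p'\ge\tfrac12\rho_p^2-C\quad\text{on }\Omega_p .
\]
Moreover $p''$ is integrable, so that $I(p)<\infty$, and $p'$ vanishes at both ends of $\Omega_p$. Put $G=\min(q/p,M)$ and $B=\int\rho_p^2\,Gp<\infty$. Since $Gp\le q$ and $|G'|\le G|\rho_q-\rho_p|$,
\[
\tfrac12B-C\le\int p''G=-\int p'G'\le\sqrt{B\,\J(p,q)} .
\]
Letting $M\to\infty$ gives $\E_q[\rho_p^2]<\infty$, and hence $\sqrt q\in H^1(\Omega_p)$. If $x_0$ is finite, the limit of $q$ at $x_0$ must be zero, because $\rho_p^2$ is not integrable there. So $I(q)<\infty$, which is \eqref{eq:F}. In view of Lemma \ref{lem:score}, the finiteness of $\E_q[\rho_p^2]$ gives the stated moment for $W_n$. It passes to $X_1$ on conditioning on $X_2,\dots,X_n$. In the last case the condition is part of the definition of $\J$.

Finally assume 3. By Lemma \ref{lem:conv} it suffices to check \eqref{eq:tail}, for which uniform integrability of $\rho_p(W_n)^2$ for large $n$ is enough. For $\alpha=2$ the mean and variance of $W_n$ converge to those of $p$, by convergence of types. For $c_->0$ the score is bounded.

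Let $c_-=0$ and $\alpha<1$. Since $\gamma=\infty$, each derivative of $q_n$ is uniformly bounded for large $n$. As $q_n$ vanishes to the left of $x_0$, Taylor's formula gives $q_n(x)\le C_j(x-x_0)^j$ for every $j$ and large $n$. This suffices, because $\rho_p$ has only a power singularity at $x_0$.

Let $c_-=0$ and $1\le\alpha<2$, and put $\tau(x)=\max(-1,\min(x,1))$. We have $\tau^2\le C(1-\zeta)$ and $|\tau(x)-\sin x|\le C\tau(x)^2$. By \eqref{eq:small} and \eqref{eq:feller}, the sequences $n\E[\tau(X_{n1})^2]$ and $n\E[\tau(X_{n1})]$ are therefore bounded. Hence $T_n=\sum_{j\le n}\tau(X_{nj})$ satisfies $\sup_n\E[e^{uT_n}]<\infty$ for every real $u$. Since $X_{n1}\to0$ in probability, $a_n/n\to0$, and for large $n$
\[
W_n^-\le|T_n|+\sum_{j\le n}V_j,\qquad V_j=\frac{X_j^-}{b_n}\,\mathbb I_{\{X_j^->b_n/2\}} .
\]
If $\alpha>1$, put $r=2/(\alpha-1)>2$. Then $n\E[V_1]\le Cn\E[V_1^r]\le Cnb_n^{-r}\to0$. Rosenthal's inequality
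\[
\E\Big[\Big(\sum_{j\le n}V_j\Big)^r\Big]\le C\big(n\E[V_1^r]+(n\E[V_1])^r\big)
\]
now shows that $(W_n^-)^r$ is uniformly integrable. If $\alpha=1$, then for every $u>0$
\[
\E\big[e^{u\sum_jV_j}\big]\le\exp\big(n\,\E[e^{uX_1^-/b_n};X_1^->b_n/2]\big)\to1,
\]
so each exponential moment of $W_n^-$ is eventually bounded. In both cases Lemma \ref{lem:score} gives the required uniform integrability.
\end{proof}

For $\alpha<2$ and $c_->0$, Corollary \ref{cor:rate} adds a rate to the theorem of \cite{BCGb}: under \eqref{eq:F}, $\J(p,q_n)=O(\dtv(p,q_n)^{1-\varepsilon})$ for every $\varepsilon\in(0,1)$.

\begin{example}
Let $X_1$ have the Pareto density $\alpha x^{-1-\alpha}$ on $[1,\infty)$, with $0<\alpha<2$, and take $a_n=0$ if $\alpha<1$. The limit is extremal. The density has bounded variation, so \eqref{eq:F} holds with $m=3$ by \eqref{eq:bob}. Hence $\J(p,q_n)\to0$.
\end{example}

\appendix

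\section{Bounds for the score of a stable law}

\begin{lemma}\label{lem:score}
Let $p$ be a stable density with $\alpha<2$ and $c_+>0$.
\begin{enumerate}[(i)]
\item Each derivative of $p$ is $O((1+|x|)^{-1-\alpha})$. The functions $\rho_p$ and $\rho_p'$ are bounded on $[x_1,\infty)$ for every $x_1>x_0$, and on $\R$ if $c_->0$.
\item If $c_-=0$ then, as $x\downarrow x_0$, we have $\rho_p'=o(\rho_p^2)$ and
\[
\rho_p(x)\sim\begin{cases}c\,|x|^{1/(\alpha-1)}&\text{if }\alpha>1,\\ c\,e^{|x|/c_+}&\text{if }\alpha=1,\\ c\,(x-x_0)^{-1/(1-\alpha)}&\text{if }\alpha<1.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
These are differentiated forms of classical asymptotics \cite{Zo86}; we give a direct argument.

(i) Let $w=(1+|x|)^{-1-\alpha}$, and let $\ell$ be the L\'evy density restricted to $\{|y|>1\}$. Separating small and large jumps gives
\[
p=e^{-\|\ell\|_1}\sum_{j\ge0}\frac{f*\ell^{*j}}{j!}.
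\]
The density $f$ is a Schwartz function: its characteristic exponent is smooth, has derivatives of polynomial growth, and has real part at least $c|\xi|^\alpha$ for large $|\xi|$. Since $\ell\le Cw$ and $w*w\le Cw$, each derivative of $p$ is $O(w)$. The term $j=1$ shows that $p\ge cw$ near $+\infty$, and also near $-\infty$ if $c_->0$. The bounds on $\rho_p$ and $\rho_p'$ follow.

(ii) For $s>0$ let $\tilde p_s$ be the density proportional to $e^{-sx}p(x)$. By \cite[Theorem 25.17]{Sa99} it is well defined and infinitely divisible, with L\'evy density $c_+e^{-sy}y^{-1-\alpha}$ on $(0,\infty)$. Its variance is $\sigma^2=\beta s^{\alpha-2}$, where $\beta=c_+\Gamma(2-\alpha)$. Its mean $m(s)$ satisfies $m'=-\sigma^2$ and decreases to $x_0$ as $s\to\infty$. Thus, for some constant $a$,
\begin{equation}\label{eq:mean}
m(s)=a-\frac{\beta s^{\alpha-1}}{\alpha-1}\quad(\alpha\ne1),\qquad m(s)=a-c_+\log s\quad(\alpha=1),
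\end{equation}
with $a=x_0$ if $\alpha<1$.

The standardized density $g_s(z)=\sigma\tilde p_s(m(s)+\sigma z)$ has characteristic function $\exp(-s^\alpha\Psi(\xi/\sqrt{\beta s^\alpha}))$, where
\[
\Psi(\xi)=c_+\int_0^\infty(1+i\xi y-e^{i\xi y})e^{-y}y^{-1-\alpha}\,dy .
\]
This characteristic function tends to $e^{-\xi^2/2}$ as $s\to\infty$. Since ${\rm Re}\,\Psi(\xi)\ge c\min(\xi^2,|\xi|^\alpha)$, it is dominated by $\exp(-c\min(\xi^2,|\xi|^\alpha))$ for $s\ge1$. Fourier inversion gives $g_s^{(j)}(0)\to\phi^{(j)}(0)$ for all $j$. Therefore
\[
\rho_p(m(s))=s+o(1/\sigma),\qquad\rho_p'(m(s))\sim-1/\sigma^2 .
\]
As $s^2\sigma^2=\beta s^\alpha\to\infty$, we get $\rho_p(m(s))\sim s$ and $\rho_p'(m(s))=o(s^2)$. It remains to invert \eqref{eq:mean}.
\end{proof}

\end{document}
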